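# A Sharp Decomposability Threshold for the Sums of the Largest Eigenvalues of Generic Affine Pencils

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $f_k$ be the sum of the $k$ largest eigenvalues of a real symmetric $n\times n$ matrix that depends affinely on $m$ variables. We ask when $f_k$ can be split into two convex functions in a nontrivial way. For $n\ge3$, $1\le k\le n-1$ and almost every pencil, the answer is a dichotomy. If $m\le k(n-k)$, such a splitting exists on every open convex set. If $m>k(n-k)$, it exists on none, with the single exception $n=m=3$. The proof separates the curved directions of $f_k$ from the flat ones and studies the resulting overdetermined differential system. As an application, we show that for almost every pencil the usual DC decomposition $\lambda_k=f_k-f_{k-1}$, $2\le k\le n-1$, is undominated on every open convex set exactly when $m$ exceeds both $k(n-k)$ and $(k-1)(n-k+1)$. It is undominated on the whole space as soon as $m$ exceeds one of them.

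**KEYWORDS** Sum of eigenvalues; extremal convex function; DC decomposition; space decomposition; transversality; Minkowski summand

**MATHEMATICAL SUBJECT CLASSIFICATION** 52A41; 90C26; 15A18; 52A20

## 1. Introduction

Sums of the largest eigenvalues are among the basic objective functions of nonsmooth optimization; see the survey [1]. Given real symmetric $n\times n$ matrices $A_0,\dots,A_m$, the model problem is

$$(P)\quad \min_{x\in R^m}f_k(x):=\sum_{i=1}^k\lambda_i(A(x)),\qquad A(x)=A_0+\mathscr Ax=A_0+\sum_{i=1}^mx_iA_i,$$

with the eigenvalues in decreasing order. The first-order theory of this convex function is given in [2, 3], and second-order results can be found in [4, 5]. The $\mathcal U$-Lagrangian of [6] was computed for $f_1$ by Oustry [7] and studied for $f_k$ by Huang, Lu, Yuan and Li [8].

To treat an intermediate eigenvalue, the authors of [8] write it as a difference of convex (DC) functions,

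$$\lambda_k(A(x))=f_k(x)-f_{k-1}(x),\tag{1.1}$$

and handle the two terms separately. The same formula has recently been used for learning models built on affine pencils [9]. A DC method depends on the decomposition it is given. If a nonaffine convex function can be removed from both terms without destroying their convexity, then linearizing the second term gives a tighter convex model, and the original decomposition is called *dominated* [10, 11].

There is reason to expect (1.1) to be dominated. Every pair of eigenvalues $\lambda_i,\lambda_l$ with $i<k<l$ contributes the same positive semidefinite term to $\nabla^2f_k$ and to $\nabla^2f_{k-1}$, and these terms cancel in the difference. Can any of this shared curvature be removed? More basically, does $f_k$ have any convex pieces other than its own multiples? If it has none, up to affine terms, it is called *extremal*.

We answer these questions for $n\ge3$ and almost every pencil.

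* If $m\le k(n-k)$, then $f_k$ is strongly convex near almost every point and is extremal on no open convex set. If $m>k(n-k)$, it is extremal on every open convex set, however small. The only exception is $n=m=3$ (Theorem 4.1).
* The decomposition (1.1) is undominated on every open convex set if and only if $m$ exceeds the larger of $k(n-k)$ and $(k-1)(n-k+1)$. Exceeding the smaller one is enough for it to be undominated on $R^m$ (Theorem 5.1).

The closest earlier results on decomposability concern polyhedral or polynomial functions. Johansen [12] and Bronshtein [13] proved that extremal convex functions are dense in two or more variables, using piecewise affine examples. Indecomposable polytopes have been studied since Shephard [14] and earlier, and the 0/1 case was recently settled in [15]. That case includes the hypersimplex, whose support function is the sum of the $k$ largest coordinates. Undominated decompositions of polynomials are constructed in [10, 11], and minimal piecewise linear decompositions, including that of the median, are studied in [16].

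The polyhedral arguments propagate information across creases. They cannot give our result, which holds even on balls where $f_k$ is real analytic. The number $k(n-k)$ is known from a different phenomenon: Pataki [17] showed that when $m$ exceeds it, $\lambda_k=\lambda_{k+1}$ at the extreme points of the solution set of $(P)$.

In the borderline case $m=k(n-k)+1$ we are led to the equations for a Jacobian matrix with prescribed eigenvectors. They belong to the classical theory of Combescure transformations, and were analyzed for conservation laws by Jenssen and Kogan [18], who showed that some frames admit only trivial solutions. Our task is to prove this for the special finite-dimensional family of frames that arise from pencils.

Section 2 collects facts on convex summands and generic pencils. Section 3 derives the differential equations of a summand, and Section 4 uses them to obtain the threshold. Section 5 treats the DC decomposition, and Section 6 lists what remains open.

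## 2. Preparation and auxiliary results

### 2.1. Notation and terminology

We write $S_n$ for the real symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$. Throughout, $n\ge3$, $m\ge1$, $1\le k\le n-1$, and

$$d_k:=k(n-k).$$

"Almost every pencil" refers to Lebesgue measure on the tuples $(A_0,\dots,A_m)$. A *domain* is a nonempty open convex subset of $R^m$.

**Definition 2.1.** Let $f,g$ be finite convex functions on a domain $\Omega$.

1. A function $\psi$ is a **summand** of $f$ on $\Omega$ if $\psi$ and $f-\psi$ are convex on $\Omega$.
2. The function $f$ is **extremal** on $\Omega$ if every summand is a constant multiple of $f$ plus an affine function.
3. The decomposition $f-g$ is **undominated** on $\Omega$ if every common summand of $f$ and $g$ is affine. Otherwise it is **dominated**.

No smoothness is required of a summand, but some is inherited.

**Lemma 2.1.** *Let $\psi$ be a summand of $f$.*

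1. *$\psi$ is differentiable wherever $f$ is.*
2. *On an open set where $f$ is $C^2$, the gradient $\nabla\psi$ is locally Lipschitz and $0\preceq\nabla^2\psi\preceq\nabla^2f$ almost everywhere.*
3. *If $\nabla f(x)=\nabla f(x')$, then $\nabla\psi(x)=\nabla\psi(x')$.*

*Proof.* Item 1 follows from $\partial f=\partial\psi+\partial(f-\psi)$. For item 2, the distributional Hessians of $\psi$ and $f-\psi$ are positive semidefinite measures whose sum has a locally bounded density. In item 3 we have $f(x')-f(x)-\langle\nabla f(x),x'-x\rangle=0$. The corresponding quantities for $\psi$ and $f-\psi$ are nonnegative, so both vanish. Hence $\nabla\psi(x)\in\partial\psi(x')$. ■

Let $p_1,\dots,p_n$ be orthonormal eigenvectors of $A(x)$ for $\lambda_1,\dots,\lambda_n$, and define the linear forms $\pi_{il}(h)=p_l^T(\mathscr Ah)p_i$ for $i<l$. Where $\lambda_k>\lambda_{k+1}$, the function $f_k$ is real analytic and (see [5])

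$$\nabla^2f_k(x)[h,h]=2\sum_{i\le k<l}\frac{\pi_{il}(h)^2}{\lambda_i-\lambda_l}.\tag{2.1}$$

### 2.2. Generic pencils

We use three standard facts.

* If a smooth map of parameters and variables is a submersion, then for almost every parameter it is transversal, as a map of the variables, to a given submanifold [19].
* The matrices with a given pattern of eigenvalue multiplicities form a submanifold of $S_n$. Its codimension is at least two if some eigenvalue is multiple. A local equation is obtained by compressing the matrix to the total eigenspace of each cluster and taking the traceless parts (cf. [4, 7]).
* A closed set contained in finitely many submanifolds of codimension at least two does not disconnect a connected open set, and almost every line misses it.

**Lemma 2.2.** *Almost every pencil has the following properties.*

1. *For almost every $x$, the spectrum of $A(x)$ is simple and any $m$ or fewer of the forms $\pi_{il}$ are linearly independent. We call such points **general**. At a general point, $\operatorname{rank}\nabla^2f_k=\min\{m,d_k\}$.*
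2. *The map $A$ is transversal to all the multiplicity manifolds.*
3. *If $m\ge3$, the open set $G_k=\{x:\lambda_k>\lambda_{k+1},\ \operatorname{rank}\nabla^2f_k\ge2\}$ is dense and meets every domain in a connected set.*

*Proof.* For fixed $x$, replacing $A_0$ by $A(x)$ preserves Lebesgue measure on pencils. Once $A(x)$ is fixed with simple spectrum, the coefficients of the forms $\pi_{il}$ are independent linear functions of $A_1,\dots,A_m$. Fubini's theorem and (2.1) give item 1.

The map $(A_0,\dots,A_m,x)\mapsto(A(x),A_1,\dots,A_m)$ is a submersion, which gives item 2. In its target, consider the tuples for which $\lambda_k>\lambda_{k+1}$ and the $d_k\times m$ matrix $(\pi_{il})_{i\le k<l}$ has rank zero or rank one. They form two submanifolds of codimension at least $(d_k-1)(m-1)\ge2$. For almost every pencil, the complement of $G_k$ therefore lies in finitely many submanifolds of codimension at least two. ■

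## 3. Curved–flat space decomposition

In this section $d=d_k$ and $m=d+r$ with $r\ge1$. We identify $R^d$ with the $(n-k)\times k$ matrices, so that an index $a\in\{1,\dots,d\}$ is a cell of a rectangular grid. Let $E_a\in S_n$ have the entry $1/2$ in cell $a$ of its lower left block and in the transposed position, and zeros elsewhere. Let $\mathcal B$ be the space of block diagonal matrices $Y=Y'\oplus Y''$ with $Y'\in S_k$ and $Y''\in S_{n-k}$.

Suppose that $\lambda_k>\lambda_{k+1}$ and $\operatorname{rank}\nabla^2f_k=d$ at $x=0$. After an orthogonal conjugation and an invertible linear change of variables, the pencil takes the *normal form*

$$A(y,s)=X_0+\sum_{i=1}^rs_iX_i+\sum_{a=1}^dy_a(E_a+D_a),\tag{3.1}$$

where $X_i,D_a\in\mathcal B$ and $\lambda_{\min}(X_0')>\lambda_{\max}(X_0'')$. At the origin, $f_k$ is curved in the directions $y$ and flat in the directions $s$. The *data* $(X_0,\dots,X_r,D_1,\dots,D_d)$ range over an open convex set $\mathcal D\subset\mathcal B^{m+1}$.

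The orthogonal projectors near $I_k\oplus0$ are parametrized by their lower left block $z\in R^d$:

$$P(z)=\begin{pmatrix}\frac12\big(I+\sqrt{I-4z^Tz}\big)&z^T\\ z&\frac12\big(I-\sqrt{I-4zz^T}\big)\end{pmatrix}.$$

For $Y\in\mathcal B$ set $H_Yz=2(zY'-Y''z)$ and

$$q_Y(z):=\operatorname{tr}Y'-\langle Y,P(z)\rangle=\tfrac12\langle z,H_Yz\rangle+O(|z|^4).$$

Define local coordinates $t$ and analytic functions $u_0,\dots,u_r$ by

$$t_a=z_a-q_{D_a}(z),\qquad u_i(t)=q_{X_i}(z(t)).\tag{3.2}$$

The Taylor coefficients of the $u_i$ are polynomials in the data, and $\nabla^2u_i(0)=H_{X_i}$. Since $H_{X_0}\succ0$, we can define $M_i=(\nabla^2u_0)^{-1}\nabla^2u_i$ near $t=0$.

Let $\ell(y,s)$ be the trace of the upper left block of $A(y,s)$. By Ky Fan's principle, $f_k$ is the maximum of $\langle A,P\rangle$ over projectors of rank $k$, and the maximum is attained at the spectral projector. Near the origin this reads

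$$f_k(y,s)=\ell(y,s)+\max_{t\text{ near }0}\Big\{\langle y,t\rangle-u_0(t)-\sum_{i=1}^rs_iu_i(t)\Big\}.$$

The maximizer $t=t(y,s)$ satisfies

$$y=\nabla u_0(t)+\sum_is_i\nabla u_i(t),\qquad \nabla(f_k-\ell)=(t,-u_1(t),\dots,-u_r(t)).\tag{3.3}$$

In particular, $(t,s)$ are analytic local coordinates on $R^m$.

**Theorem 3.1.** *Let $\psi$ be a summand of $f_k$ on a domain containing the origin. Near the origin, $\nabla_y\psi=\eta(t)$ for a Lipschitz map $\eta$, whose Jacobian $T=D\eta$ satisfies*

$$TM_i=M_iT\quad\text{almost everywhere},\qquad i=1,\dots,r.\tag{3.4}$$

*If $T=\mu(t)I$ almost everywhere near $0$, then $\nabla^2\psi=\mu\nabla^2f_k$ almost everywhere near the origin.*

*Proof.* By (3.3) and Lemma 2.1, $\nabla\psi$ is a Lipschitz function of $t$ alone. Fix a value of $t$ at which this function is differentiable. Then $\psi$ is twice differentiable at $(t,s)$ for every small $s$.

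Put $U_s=\nabla^2u_0+\sum_is_i\nabla^2u_i$. By (3.3),

$$\nabla^2_{yy}f_k=U_s^{-1},\qquad\nabla^2_{yy}\psi=TU_s^{-1}.$$

Thus $U_sT$ is symmetric for all small $s$. Hence $\nabla^2u_i\,T=T^T\nabla^2u_i$ for $i=0,\dots,r$, and (3.4) follows.

If $T=\mu I$, the symmetric matrix $\nabla^2\psi-\mu\nabla^2f_k$ has zero $yy$-block. It also annihilates $\ker Dt$, which is a complement of the $y$-space. So it is zero. ■

When $r=1$, equation (3.4) alone does not force $T$ to be scalar, and we must also use that $T$ is a Jacobian. In this case write $u=u_0$, $v=u_1$, $M=M_1$, and suppose that $M(0)$ has simple spectrum. Near $0$, the matrix $M$ has real analytic eigenvalues $\kappa_a$ and eigenvector fields $e_a$ that are orthonormal for $\nabla^2u$.

The derivative of a function $\phi$ along $e_a$ is written $e_a\phi$. Put

$$u_{abc}=D^3u[e_a,e_b,e_c],\qquad v_{abc}=D^3v[e_a,e_b,e_c],\qquad (De_b)e_a=\sum_c\Gamma_{ab}^ce_c.$$

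Differentiating $(\nabla^2v-\kappa_b\nabla^2u)e_b=0$ along $e_a$ and pairing with $e_c$ gives

$$\Gamma_{ab}^c=\frac{v_{abc}-\kappa_bu_{abc}}{\kappa_b-\kappa_c}\quad(c\ne b),\qquad e_a\kappa_b=v_{abb}-\kappa_bu_{abb}.\tag{3.5}$$

By (3.4), $Te_a=\mu_ae_a$ with bounded measurable functions $\mu_a$. They satisfy the following equations, which are called the $\lambda$-system in [18].

**Lemma 3.1.** *Put $g_{ab}=\Gamma_{ba}^b$. For distinct indices $a,b,c$, in the sense of distributions,*

$$e_a\mu_b=g_{ab}(\mu_a-\mu_b),\tag{3.6}$$

$$(\mu_b-\mu_c)\Gamma_{ab}^c=(\mu_a-\mu_c)\Gamma_{ba}^c.\tag{3.7}$$

*Proof.* Substitute $e_a\eta=\mu_ae_a$ into $e_a(e_b\eta)-e_b(e_a\eta)=[e_a,e_b]\eta$. The result is

$$(e_a\mu_b)e_b-(e_b\mu_a)e_a+\sum_{c=1}^d\big[(\mu_b-\mu_c)\Gamma_{ab}^c-(\mu_a-\mu_c)\Gamma_{ba}^c\big]e_c=0.$$

Now compare components. ■

## 4. Rigid points and the threshold

### 4.1. Rigid points

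**Definition 4.1.** A point $\bar x$ at which $\lambda_k>\lambda_{k+1}$ is **rigid** if the following holds. For every summand $\psi$ of $f_k$ on a domain containing $\bar x$, the matrix $\nabla^2\psi(x)$ is a scalar multiple of $\nabla^2f_k(x)$ for almost every $x$ in some neighborhood of $\bar x$. The scalar may depend on $x$.

**Proposition 4.1.** *Let $m>d_k$ and $(n,m)\ne(3,3)$. There is an open set $\mathcal O\subset\mathcal D$ of full measure such that the origin is rigid for every pencil (3.1) with data in $\mathcal O$.*

*Proof.* By Theorem 3.1, it suffices to show that $T$ is scalar almost everywhere near $0$. We always have $d\ge2$, and the excluded case is $d=2$, $r=1$.

Call two distinct cells *adjacent* if they share a row or a column, and let $K$ be the adjacency matrix of this connected graph. We shall use three operators of the form $H_Y$.

* The matrix $Y=\frac12I_k\oplus0$ gives $H_Y=I$.
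* A generic diagonal $Y$ gives $H_Y=\operatorname{diag}(\kappa_a)$ with distinct entries.
* Let $Y'$ and $-Y''$ have zero diagonal and all other entries equal to $1/2$. Then $H_Y=K$.

**Case 1: $r\ge2$.** The linear system (3.4) has the solution $T=I$. If its rank is $d^2-1$ at $t=0$, the same holds for nearby $t$, and all solutions are scalar. The coefficients at $t=0$ are rational in the data. So this rank condition holds on an open set of full measure, provided it holds for one choice of data.

Take $H_{X_0}=I$, $H_{X_1}=\operatorname{diag}(\kappa_a)$ and $H_{X_2}=K$. Commutation with $M_1$ makes $T$ diagonal. Commutation with $M_2$ then makes the entries at adjacent cells equal, so $T$ is scalar.

**Case 2: $r=1$ and $d\ge4$.** We restrict to the data for which $M(0)$ has simple spectrum, an open set of full measure. By (3.5), equation (3.7) says that the three points

$$\big(\kappa_i,\ (\mu_i-\mu_c)(\kappa_iu_{abc}-v_{abc})\big),\qquad i=a,b,c,$$

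are collinear. Equivalently,

$$\det\big[\ \mu_i(\kappa_iu_{abc}-v_{abc}),\ \ 1,\ \ \kappa_i\ \big]_{i=a,b,c}=0.\tag{4.1}$$

This determinant is the value on $(e_a,e_b,e_c)$ of the antisymmetrization of the trilinear form

$$D^3u[MT\xi_1,\xi_2,M\xi_3]-D^3v[T\xi_1,\xi_2,M\xi_3].$$

Hence (3.4) and (4.1) form a linear system for $T$ that can be written without eigenvectors. Its coefficients are continuous in $t$ and, at $t=0$, rational in the data. It has the solution $T=I$. As in Case 1, we need only one choice of data for which all solutions at $t=0$ are scalar.

Take $H_{X_0}=I$ and $H_{X_1}=\operatorname{diag}(\kappa_a)$, so that the $e_a(0)$ are the standard basis vectors. Since $z_a=t_a+\frac12\langle t,H_{D_a}t\rangle+O(|t|^3)$, at the origin we have

$$u_{abc}=w_a+w_b+w_c,\qquad v_{abc}=\kappa_aw_a+\kappa_bw_b+\kappa_cw_c,$$

where $w_a=(H_{D_a})_{bc}$ and $w_b,w_c$ are defined cyclically. Then (4.1) becomes

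$$\sum_{\text{cyclic}}w_a(\kappa_a-\kappa_b)(\kappa_a-\kappa_c)(\mu_b-\mu_c)=0.\tag{4.2}$$

Fix adjacent cells $a,a'$. Let $H_{D_a}=H_{D_{a'}}=K$, and let all other $D_b$ be zero. For adjacent $b,c\notin\{a,a'\}$, the triple $(a,b,c)$ gives $\mu_b=\mu_c$. The graph remains connected when $a$ and $a'$ are deleted. After subtracting a multiple of $I$, we may therefore assume that $\mu_b=0$ for all $b\notin\{a,a'\}$.

The triple $(a,a',b)$ now gives

$$K_{a'b}(\kappa_a-\kappa_b)\mu_{a'}+K_{ab}(\kappa_{a'}-\kappa_b)\mu_a=0.$$

Suppose the grid has at least two rows and two columns. Then some $b$ is adjacent to $a$ but not to $a'$, and another is adjacent to $a'$ but not to $a$. So $\mu_a=\mu_{a'}=0$.

Otherwise the graph is complete, and $d\ge4$ provides two choices of $b$. Subtracting their equations gives $\mu_{a'}=-\mu_a$, and then $(\kappa_{a'}-\kappa_a)\mu_a=0$. Again $\mu_a=\mu_{a'}=0$.

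**Case 3: $r=1$ and $d=3$.** Here $z$ is a row or a column vector. By the formula for $P(z)$, for every $N\in S_3$ there is a $Y\in\mathcal B$, supported in the $3\times3$ block, with

$$q_Y(z)=\tfrac12\langle z,Nz\rangle\big(1+|z|^2+O(|z|^4)\big).\tag{4.3}$$

In particular, $H_{X_0}^{-1/2}H_{X_1}H_{X_0}^{-1/2}$ defines a submersion $\mathcal D\to S_3$. Hence the set $\mathcal D'$ of data for which $M(0)$ has simple spectrum is open, connected and of full measure. On $\mathcal D'$ we order the eigenvalues as $\kappa_1<\kappa_2<\kappa_3$.

Suppose that $\Gamma_{12}^3(0)\ne0$, and put

$$\rho=\Gamma_{21}^3/\Gamma_{12}^3,\qquad\beta=\mu_1-\mu_3.$$

By (3.7), $\mu_2-\mu_3=\rho\beta$, so we must show that $\beta=0$. Applying (3.6) to $e_1(\mu_2-\mu_3)$, $e_2(\mu_1-\mu_3)$ and $e_3(\mu_1-\mu_2)$ gives

$$\rho\,e_1\beta=h_1\beta,\qquad e_2\beta=h_2\beta,\qquad(1-\rho)\,e_3\beta=h_3\beta,\tag{4.4}$$

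with the analytic coefficients

$$h_1=(1-\rho)g_{12}-g_{13}-e_1\rho,\quad h_2=(\rho-1)g_{21}-\rho g_{23},\quad h_3=\rho g_{32}-g_{31}+e_3\rho.$$

Write $[e_2,e_1]=\sum_a\gamma_ae_a$. Computing $[e_2,\rho e_1]\beta$ in two ways, we obtain

$$(e_2h_1-\rho\,e_1h_2)\beta=(e_2\rho)\,e_1\beta+\rho\sum_a\gamma_a\,e_a\beta.$$

Multiply by $\rho(1-\rho)$ and use (4.4). This gives $\Delta\beta=0$, where $\Delta$ is the function

$$\Delta=(1-\rho)(e_2\rho+\rho\gamma_1)h_1+\rho^2(1-\rho)\gamma_2h_2+\rho^2\gamma_3h_3-\rho(1-\rho)(e_2h_1-\rho\,e_1h_2).$$

Thus the origin is rigid whenever $\Gamma_{12}^3(0)\ne0$ and $\Delta(0)\ne0$.

The choices of signs of the $e_a$ form a finite covering of $\mathcal D'$, and each component of this covering maps onto $\mathcal D'$. On the covering, $\Gamma^3_{12}(0)$ is analytic, and so is the product of $\Delta(0)$ with a high power of $\Gamma_{12}^3(0)$. It therefore suffices, once more, to find one example in which both are nonzero.

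Using (4.3), take $H_{X_0}=I$, $H_{X_1}=\operatorname{diag}(0,1,2)$, $D_3=0$, and

$$q_{D_1}=(z_1+z_2)z_3+O(|z|^4),\qquad q_{D_2}=z_1z_2+O(|z|^4).$$

Inverting (3.2) gives $z_3=t_3$ and

$$z_1=t_1+(t_1+t_2)t_3+O(|t|^3),\qquad z_2=t_2\big(1+t_1+t_1^2+(t_1+t_2)t_3\big)+O(|t|^4).$$

Therefore

$$\begin{aligned}
u&=\tfrac12|t|^2+t_1t_2t_3+t_1^2t_3+t_1t_2^2+O(|t|^4),\\
v&=\big(\tfrac12t_2^2+t_3^2\big)(1+|t|^2)+t_1t_2^2+\tfrac32t_1^2t_2^2+(t_1+t_2)t_2^2t_3+O(|t|^5).
\end{aligned}$$

At $t=0$, with the standard basis as frame, (3.5) yields

$$\Gamma_{12}^3=1,\quad\Gamma_{21}^3=0,\quad\Gamma_{13}^2=-2,\quad\Gamma_{23}^2=0,\quad g_{12}=-2,\quad g_{13}=0,\quad e_a\kappa_1=0.$$

The only nonzero third derivative of $v$ at $0$ is $\partial_1\partial_2^2v=2$. Hence, at $0$,

$$e_a(v_{123})=\partial_a\partial_1\partial_2\partial_3v+2\Gamma_{a3}^2,$$

which equals $-4$ for $a=1$ and $2$ for $a=2$. By (3.5), $\rho=0$ and $e_a\rho=-\frac12e_a(v_{123})$ at $0$. So $e_1\rho=2$, $e_2\rho=-1$ and $h_1=-4$. It follows that $\Delta(0)=h_1\,e_2\rho=4\ne0$. ■

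**Lemma 4.1.** *Let $m>d_k$ and $(n,m)\ne(3,3)$. For almost every pencil, almost every point is rigid.*

*Proof.* Let $\mathcal R$ be the set of pencils obtained from normal forms with data in $\mathcal O$ by orthogonal conjugation and invertible linear changes of variables. It is $\sigma$-compact, hence measurable, and the origin is rigid for each of its members.

For almost every admissible $X_0$, the section of $\mathcal O$ over $X_0$ has full measure. Let $A_0$ be such an $X_0$. For almost every choice of the off-diagonal blocks of $A_1,\dots,A_m$, these blocks span $R^d$. A change of variables that depends only on them produces (3.1), and it acts on the diagonal blocks by an invertible linear map. By Fubini's theorem, the section of $\mathcal R$ over $A_0$ has full measure.

This last property of $A_0$ is invariant under conjugation, so it depends only on the spectrum. It thus holds for almost every spectrum, and hence for almost every $A_0\in S_n$. So $\mathcal R$ has full measure.

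For each fixed $x$, it follows that $(A(x),A_1,\dots,A_m)\in\mathcal R$ for almost every pencil. Fubini's theorem completes the proof. ■

### 4.2. The threshold

**Theorem 4.1.** *Let $n\ge3$, $1\le k\le n-1$ and $m\ge1$. For almost every pencil the following hold.*

1. *If $m\le k(n-k)$, then $\nabla^2f_k\succ0$ almost everywhere, and $f_k$ is extremal on no domain.*
2. *If $m>k(n-k)$ and $(n,m)\ne(3,3)$, then $f_k$ is extremal on every domain.*
3. *If $n=m=3$, then $f_k$ is extremal on no domain.*

*Proof.* (1) By Lemma 2.2, $\nabla^2f_k\succ0$ at general points. So every domain contains a ball on which $f_k$ is smooth and strongly convex. Let $b\ne0$ be smooth and supported in a smaller ball. For small $\varepsilon>0$, both functions $\frac12f_k\pm\varepsilon b$ are convex.

Suppose that $\frac12f_k+\varepsilon b-cf_k$ is affine. The part of the ball outside the support of $b$ forces $c=\frac12$. Then $b$ is affine, a contradiction.

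(2) Let $\psi$ be a summand on $\Omega$. By Lemmas 2.1 and 4.1, $\nabla^2\psi=\mu\nabla^2f_k$ almost everywhere on $\Omega\cap G_k$, for a measurable function $\mu$ with values in $[0,1]$. The third distributional derivatives of $\psi$ are symmetric, so

$$d\mu\wedge d(\partial_if_k)=0,\qquad i=1,\dots,m.$$

Near each point of $G_k$, two of the smooth forms $d(\partial_if_k)$ are linearly independent. Hence $d\mu=0$.

By Lemma 2.2, $\Omega\cap G_k$ is connected and dense in $\Omega$. So $\mu$ is a constant $c$, and $\psi-cf_k$ is affine on $\Omega\cap G_k$. By continuity it is affine on $\Omega$.

(3) Since $f_2=\operatorname{tr}A+\lambda_1(-A)$, we may take $k=1$. For almost every pencil, $L=\operatorname{span}\{I,A_0,\dots,A_3\}$ is a hyperplane of $S_3$ with a nonsingular normal. This normal is traceless, hence indefinite. So $L$ is congruent to the space of Hankel matrices.

We may therefore identify $R^3$ with the binary quadratic forms, and $L$ with the dual of the space of binary quartics, in such a way that

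$$w^TY\xi=Y(w\xi),\qquad Y\in L,\quad w,\xi\in R^3.$$

Fix a positive definite quadratic form $\omega$ and a sextic form $\chi$ that is not divisible by $\omega$. Let $w$ be a unit vector that is not proportional to $\omega$, and hence is coprime to it. The square linear system

$$\chi=\omega\theta+w^2\nu,\qquad I(\theta)=0$$

in a quartic $\theta$ and a quadratic $\nu$ has trivial kernel. It thus determines $\theta=\theta(w)$, analytic and even in $w$. Differentiating the system shows that $w$ divides $D\theta(w)\xi$ and that $I(D\theta(w)\xi)=0$. Therefore

$$D\theta(w)\xi=2w\cdot T_w\xi,\qquad\xi\in w^\perp,$$

where $T_w$ is an endomorphism of $w^\perp$ that depends continuously on $w$.

Let $Y\in L$ have a simple largest eigenvalue, with unit eigenvector $w=w(Y)$, and put $N=\lambda_1(Y)I-Y\succeq0$. We claim that the form $w$ is not definite. Otherwise, for each $\xi$ and all large $\alpha$, the binary quartic $\alpha w^2-\xi^2$ would be nonnegative, hence a sum of squares. Then $N(w^2)=0$ would imply $N=0$. So $w(Y)$ stays in a compact set on which $\theta$ is bounded and $\|T_w\|\le C$, for some $C>0$.

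Define $\Psi(Y)=Y(\theta(w(Y)))$. Since $Y(w\xi)=0$ for $\xi\perp w$, we have $\nabla\Psi=\theta(w)$ and $\nabla\lambda_1=w^2$ on $L$. For $Z\in L$ put $\xi_Z=Dw(Y)Z$. Then $\langle N\xi_Z,\zeta\rangle=Z(w\zeta)$ for all $\zeta\perp w$. It follows that $Z\mapsto\xi_Z$ maps onto $w^\perp$, and that

$$\nabla^2\lambda_1[Z,Z']=2\langle N\xi_{Z'},\xi_Z\rangle,\qquad\nabla^2\Psi[Z,Z']=2\langle N\xi_{Z'},T_w\xi_Z\rangle.$$

By symmetry of the Hessian, $T_w$ is self-adjoint for the inner product defined by $N$ on $w^\perp$. Its eigenvalues lie in $[-C,C]$, so

$$-C\nabla^2\lambda_1\preceq\nabla^2\Psi\preceq C\nabla^2\lambda_1.$$

The function $\psi_0=\Psi\circ A$ has bounded gradient, and by Lemma 2.2 it is defined on almost every line. It therefore extends to a Lipschitz function on $R^3$. The functions $Cf_1\pm\psi_0$ are convex on almost every line, hence convex. Thus $\frac12(f_1+\psi_0/C)$ is a summand of $f_1$ on $R^3$.

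Suppose that $\psi_0-cf_1$ is affine on some domain. Since $\Psi(\alpha Y+\alpha' I)=\alpha\Psi(Y)$ for $\alpha>0$, the function $\Psi-c\lambda_1$ is then linear on an open subset of $L$. Hence $\theta(w)=cw^2+\theta_0$ for an open set of unit vectors $w$, with $\theta_0$ fixed. The sextic $\chi-\omega\theta_0$ is divisible by all these $w^2$, so it is zero. This contradicts the choice of $\chi$. ■

The theorem has a geometric form. Let

$$C_k=\operatorname{conv}\big\{(\langle A_0,P\rangle,\dots,\langle A_m,P\rangle):P\text{ is an orthogonal projector of rank }k\big\}$$

be the convex hull of the real joint $k$-numerical range. A compact convex set is *indecomposable* if each of its Minkowski summands is a translate of a nonnegative multiple of it.

**Corollary 4.1.** *Let $n\ge4$ and $m\ge1$. For almost every pencil, $C_k$ is indecomposable if and only if $m>k(n-k)$.*

*Proof.* The support function $\sigma$ of $C_k$ satisfies $\sigma(1,x)=f_k(x)$. Let $m>d_k$, and let $\sigma'$ be the support function of a Minkowski summand. For almost every pencil, Theorem 4.1 applies on each of the hyperplanes $x_i=\pm1$, $0\le i\le m$. By homogeneity, on each open coordinate half-space $\sigma'$ is a multiple of $\sigma$ plus a linear function. Since $\sigma$ is linear on no open set, these representations agree on overlaps. So a single one holds everywhere.

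If $m\le d_k$, take $b$ and $\varepsilon$ as in the proof of Theorem 4.1(1). Consider $\frac12\sigma\pm\varepsilon x_0b(x/x_0)$, with the second term set to zero for $x_0\le0$. These functions are continuous, positively homogeneous and locally convex away from $0$. They are therefore the support functions of a nontrivial decomposition. ■

Above the threshold, $f_k$ also has no unbiased convex estimator other than the trivial ones.

**Corollary 4.2.** *In the setting of Theorem 4.1(2), let $\phi$ be a random finite convex function on a domain $\Omega$, with $\mathbb E\,\phi(x)=f_k(x)$ for all $x\in\Omega$. Then almost surely $\phi$ is a multiple of $f_k$ plus an affine function.*

*Proof.* Let $F$ be the span of $f_k$ and the affine functions. For every event $B$, the function $\mathbb E[1_B\phi]$ is a summand of $f_k$, so it lies in $F$. Hence any finite combination of point evaluations that annihilates $F$ also annihilates $\phi$ almost surely. Countably many such combinations characterize $F$ among the continuous functions. ■

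## 5. An application

We return to (1.1). More generally, for $1\le j<k\le n-1$ we consider

$$\lambda_{j+1}(A(x))+\dots+\lambda_k(A(x))=f_k(x)-f_j(x).\tag{5.1}$$

Put $d_-=\min\{d_j,d_k\}$ and $d_+=\max\{d_j,d_k\}$. Write $\{j,k\}=\{i,i'\}$, with $d_i=d_-$ and $d_{i'}=d_+$.

**Theorem 5.1.** *For almost every pencil the following hold.*

1. *If $m>d_+$, then (5.1) is undominated on every domain.*
2. *If $m\le d_+$, then (5.1) is dominated on a ball around almost every point.*
3. *If $d_-<m\le d_+$, then every common summand on a domain is a multiple of $f_i$ plus an affine function, and (5.1) is undominated on $R^m$.*

*Proof.* We start with an observation for $m>d_-$. By (2.1), the kernel of $\nabla^2f_i$ at a general point is defined by $d_i$ of the forms $\pi_{ab}$, and $\pi_{i',i'+1}$ is not among them. By Lemma 2.2 there is a vector $h$ with

$$\nabla^2f_i\,h=0,\qquad\pi_{i',i'+1}(h)\ne0.\tag{5.2}$$

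In particular, $\nabla^2f_{i'}[h,h]>0$.

(1) Let $\psi$ be a common summand on $\Omega$. If $(n,m)\ne(3,3)$, Theorem 4.1 shows that $\psi-cf_{i'}$ is affine for some $c$. Then $0\preceq c\nabla^2f_{i'}\preceq\nabla^2f_i$ at general points of $\Omega$, and (5.2) forces $c=0$.

Now let $n=m=3$, so that $j=1$ and $k=2$. For $a<b$ we have $p_b^T(Dp_a)h=\pi_{ab}(h)/(\lambda_a-\lambda_b)$. Hence $x\mapsto(p_1,p_2,p_3)\in O(3)$ is a local diffeomorphism at each general point.

The gradient of $f_1$ depends only on $p_1$, and that of $f_2$ only on $p_3$. By Lemma 2.1(3), $\nabla\psi$ is annihilated by the infinitesimal rotations of the frame about $p_1$ and about $p_3$. As a distribution it is also annihilated by their bracket, which is the rotation about $p_2$. So $\nabla^2\psi=0$ near every general point of $\Omega$. By Lemmas 2.1(2) and 2.2(3), $\psi$ is affine.

(2) Near a general point both functions are smooth, $\nabla^2f_{i'}\succ0$, and $\nabla^2f_i\ne0$. For small $c>0$, the function $cf_i$ is a nonaffine common summand on a small ball.

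(3) Since $d_-<d_+$, we have $n\ge4$, and the first assertion follows from Theorem 4.1. For the second, by Lemma 2.1(1) it suffices to find a point at which $f_{i'}$ is differentiable and $f_i$ is not.

We first make two eigenvalues coalesce, as in Pataki's dimension count [17]. Take a general point $x$ and a vector $h$ as in (5.2). In the eigenbasis of $X=A(x)$, the matrices $X$ and $Y=\mathscr Ah$ are block diagonal, with blocks of sizes $i$ and $n-i$, and $Y$ is not scalar. Suppose that

$$\lambda_{\min}(X'+sY')>\lambda_{\max}(X''+sY'')\quad\text{for all }s\in R.$$

Letting $s\to\pm\infty$ gives $\lambda_{\min}(Y')\ge\lambda_{\max}(Y'')$ and $\lambda_{\min}(Y'')\ge\lambda_{\max}(Y')$. Then $Y$ is scalar, a contradiction. The strict inequality does hold at $s=0$, so equality holds for some $s$. At $x^*=x+sh$ we then have $\lambda_i=\lambda_{i+1}$.

By the transversality in Lemma 2.2(2), the traceless compressions of $A(\cdot)$ to the clusters of $A(x^*)$ together form a submersion at $x^*$. They therefore take all sufficiently small values near $x^*$. In particular, there is a nearby point $\hat x$ at which $\lambda_i=\lambda_{i+1}$ is the only coincidence of eigenvalues.

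Near $\hat x$ the function $f_{i'}$ is analytic, while $f_i$ is an analytic function plus $\frac12(\lambda_i-\lambda_{i+1})$. By transversality at $\hat x$, this last term is the Euclidean norm of a submersion into $R^2$ that vanishes at $\hat x$. So $f_i$ is not differentiable at $\hat x$. ■

**Remark 5.1.** For the second eigenvalue of a generic pencil, $\lambda_2=f_2-f_1$ is undominated on $R^m$ when $m\ge n$, and on every domain exactly when $m\ge2n-3$. For $n\le m\le2n-4$, its only local improvements are, up to affine terms,

$$\lambda_2=(f_2-cf_1)-(1-c)f_1,\qquad 0<c\le1.$$

**Remark 5.2.** Genericity cannot be dropped from Theorem 4.1(2). For any $m\ge2$, the pencil $\operatorname{diag}(x_1,-x_1,x_2,-x_2)$ gives $f_2=|x_1|+|x_2|$, which is not extremal on $R^m$.

## 6. Conclusions

For almost every real symmetric pencil of order $n\ge4$, a single additional variable changes $f_k$ from a function that is strongly convex near almost every point into one that is extremal on every domain. The change occurs at $m=k(n-k)+1$. For $n=3$, extremality begins one variable later. Once $m$ exceeds both $d_{k-1}$ and $d_k$, none of the curvature shared by the two terms of $\lambda_k=f_k-f_{k-1}$ can be removed, even locally.

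Several questions remain. For $m\le d_-$ we have shown that (5.1) is dominated locally, but we have not decided when it is dominated on all of $R^m$. We have not described the exceptional null set of pencils, so structured families need separate treatment. Complex Hermitian pencils are also not covered by our proof.
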